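# A Short Convergence Proof for the Stochastic Automata Algorithm for Relaxation Labeling

Claude

*Autonomous unpublished manuscript*

*Abstract*—The automata algorithm for relaxation labeling is studied for symmetric compatibility functions. A single differential inequality shows that, in the small-step limit, every trajectory converges to one point, and that this point is consistent if no label is excluded initially. The proof needs no invariance principle and no analysis of stationary points. An example shows that the qualifications in this statement cannot be removed.

*Index Terms*—Relaxation labeling, learning automata, replicator equation, relative entropy.

## I. INTRODUCTION

Relaxation labeling seeks an assignment of labels to objects that agrees with given pairwise compatibilities [3]. In the algorithm of Thathachar and Sastry [2], each object draws a label at random and reinforces it according to how well it fits the labels drawn by the others.

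The main theorem of Sastry and Thathachar [1, Theorem 3.1] asserts that, with symmetric compatibilities and a small step size, this algorithm converges to a consistent labeling. Their argument passes to a limiting ordinary differential equation (ODE). It shows that solutions approach the set of stationary points, and that inconsistent stationary points are unstable. Two steps remain: approaching a set does not imply convergence, and an unstable point can still be a limit.

Both steps can be supplied from the theory of the replicator equation. Convergence to a point for one population is proved by Akin and Hofbauer [4] and by Losert and Akin [5]. The closest earlier proof, and the simplest we know that covers the present ODE, is that of Panageas and Piliouras [6, Theorem 4.1], which follows [5]. It first establishes convergence to the stationary set. It then constructs a local Lyapunov function from a classification of the labels at a stationary limit point.

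In this correspondence we remove both the first stage and the classification. We work at an arbitrary limit point, and obtain its stationarity at the end, together with its consistency. The use of relative entropy at a limit point is taken from [4]–[6]; Remark 3.1 gives further credits. No result of [1]–[8] is assumed.

We understand convergence in the sense in which [1] argues for it: the step size tends to zero first, and then time tends to infinity. Read literally, for a fixed step size and any start other than a corner, the statement in [1] is false. Example 3.1 shows this, and shows that it stays false if "always" is weakened to "with probability tending to one."

## II. RELAXATION LABELING

There are $N$ objects and $M$ labels. A *label assignment* is a vector $P=(p_1,\dots,p_N)$ in which each $p_i=(p_{i1},\dots,p_{iM})$ is a probability vector. Let $K\subset\mathbb R^{MN}$ be the set of label assignments, and let $K^*$ be the set of its corners, the unambiguous assignments. Norms and inner products are Euclidean.

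The compatibility of label $q$ at object $i$ with label $s$ at object $j$ is $r_{ij}(q,s)$. As in [1], we take $r_{ij}(q,s)\in[0,1]$ and $r_{ii}=0$. Define the support of a label, the average support at an object, and their difference by

$$
S_{iq}(P)=\sum_{j,s}r_{ij}(q,s)p_{js},\qquad
g_i(P)=\sum_q p_{iq}S_{iq}(P),\qquad
u_{iq}(P)=S_{iq}(P)-g_i(P).
$$

For $P\in K$ and every $i$,

$$
\sum_q p_{iq}u_{iq}(P)=0. \tag{1}
$$

*Definition 2.1* ([3]): $P\in K$ is *consistent* if $\sum_q v_qS_{iq}(P)\le g_i(P)$ for every $i$ and every probability vector $v$. By linearity in $v$, this means that $u_{iq}(P)\le0$ for all $i,q$.

### Symmetric Compatibility Functions

*Definition 2.2:* The compatibility functions are *symmetric* if $r_{ij}(q,s)=r_{ji}(s,q)$ for all $i,j,q,s$.

Put $G(P)=P\cdot S(P)=\sum_i g_i(P)$. Symmetry says that $Q\cdot S(P)=P\cdot S(Q)$, and hence that $\nabla G=2S$.

*Lemma 2.1:* If the compatibility functions are symmetric, then for all $P,Q\in K$,

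$$
Q\cdot u(P)-P\cdot u(Q)=G(Q)-G(P). \tag{2}
$$

*Proof:* Each block of $Q$ sums to one, so $Q\cdot u(P)=Q\cdot S(P)-G(P)$. Exchange $P$ and $Q$ and subtract. ∎

## III. AUTOMATA ALGORITHM FOR RELAXATION LABELING

### The Algorithm

Fix a step size $a\in(0,1)$ and an initial assignment $P(0)\in K$. At each instant $k=0,1,\dots$, do the following.

1) *Selection:* Independently for each object $i$, draw a label $s_i$ from $p_i(k)$.

2) *Response:* Compute $\beta_i=\frac1N\sum_j r_{ij}(s_i,s_j)$.

3) *Update:* Set $p_i(k+1)=p_i(k)+a\beta_i\,(e_{s_i}-p_i(k))$, where $e_s$ is the $s$th unit vector.

Since $0\le a\beta_i<1$, the process remains in $K$.

### Analysis of the Algorithm

Write $h=a/N$. Given $P(k)=P$ and $s_i=q$, the mean response to object $i$ is $S_{iq}(P)/N$. Therefore

$$
E[P(k+1)-P(k)\mid P(k)=P]=hf(P),\qquad f_{iq}(P)=p_{iq}u_{iq}(P). \tag{3}
$$

The associated ODE, which is that of [1] up to the time scale, is

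$$
\dot X=f(X),\qquad X(0)=P(0). \tag{4}
$$

Its components satisfy

$$
x_{iq}(t)=p_{iq}(0)\exp\int_0^t u_{iq}(X(s))\,ds. \tag{5}
$$

The block sums $\sigma_i=\sum_qx_{iq}$ obey $\dot\sigma_i=g_i(X)(1-\sigma_i)$, so they remain equal to one. Thus $X(t)$ stays in the compact set $K$ and exists for all $t\ge0$.

The following standard estimate (compare [2], [8]) links the algorithm to the ODE.

*Lemma 3.1:* For each fixed $T$, $\;E\max_{kh\le T}|P(k)-X(kh)|^2=O(a)$.

*Proof:* By (3), $P(k+1)=P(k)+hf(P(k))+h\xi_k$, where the $\xi_k$ are martingale differences bounded independently of $a$. The sequence $X(kh)$ satisfies the same recursion with $O(h^2)$ in place of $h\xi_k$. Let $L$ be a Lipschitz constant of $f$ on $K$. Subtracting, summing and applying the discrete Gronwall inequality gives

$$
\max_{kh\le T}|P(k)-X(kh)|\le e^{LT}\Big(h\max_{kh\le T}\Big|\sum_{j<k}\xi_j\Big|+O(Th)\Big).
$$

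By Doob's inequality, the first term in the parentheses has mean square $O(Th)$. ∎

**Theorem 3.1:** Let the compatibility functions be symmetric, and let $P(0)$ be any point of $K$.

a) The solution of (4) converges to a stationary point $P^*$, and $u_{iq}(P^*)\le0$ whenever $p_{iq}(0)>0$. In particular, $P^*$ is consistent if all initial probabilities are positive. In general it is consistent for the problem restricted to the labels initially present.

b) For every $\varepsilon>0$ there is a $T_0$ such that, for every $T>T_0$,

$$
\lim_{a\to0}\Pr\big\{|P(k)-P^*|<\varepsilon\ \text{ for all } k \text{ with } T_0\le kh\le T\big\}=1.
$$

*Proof:* From $\nabla G=2S$ and (1),

$$
\frac{d}{dt}G(X)=2\sum_{i,q}x_{iq}u_{iq}(X)S_{iq}(X)=2\sum_{i,q}x_{iq}u_{iq}(X)^2\ge0. \tag{6}
$$

Let $P^*$ be any limit point of $X(t)$ as $t\to\infty$. By (6), $G(X(t))\le G(P^*)$ for all $t$.

Choose $C>0$ large and then $\delta>0$ small so that, for all $i,q$,

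$$
u_{iq}(P^*)+2C\,u_{iq}(P)^2\ge0\qquad\text{whenever }|P-P^*|\le\delta. \tag{7}
$$

This is possible: if $u_{iq}(P^*)=0$ the inequality always holds, and otherwise it is strict at $P=P^*$ for large $C$. Define

$$
V(t)=\sum_{i,q}p^*_{iq}\log\frac{p^*_{iq}}{x_{iq}(t)}+C\,[G(P^*)-G(X(t))],
$$

where terms with $p^*_{iq}=0$ are zero. By (5), $x_{iq}(t)>0$ in all other terms.

The function $s\log s$ has second derivative at least one on $(0,1]$, so $p\log(p/x)\ge p-x+\frac12(p-x)^2$ for each term. The linear parts cancel on summation. Since $P^*$ is a limit point, we obtain

$$
V(t)\ge\tfrac12|X(t)-P^*|^2,\qquad \liminf_{t\to\infty}V(t)=0. \tag{8}
$$

By (2), $P^*\cdot u(X)\ge X\cdot u(P^*)$. Hence, whenever $V(t)\le\delta^2/2$, (6)–(8) give

$$
\dot V=-P^*\cdot u(X)-2C\sum_{i,q}x_{iq}u_{iq}(X)^2
\le-\sum_{i,q}x_{iq}\big[u_{iq}(P^*)+2C\,u_{iq}(X)^2\big]\le0 .
$$

By (8), $V$ falls below $\delta^2/2$ at some time, and from then on it is nonincreasing. Therefore $V(t)\to0$ and $X(t)\to P^*$.

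If $p_{iq}(0)>0$ and $u_{iq}(P^*)>0$, then (5) would give $x_{iq}(t)\to\infty$, which is impossible. If $p_{iq}(0)=0$, then $p^*_{iq}=0$. So every term of (1) at $P^*$ is nonpositive, hence zero, and $P^*$ is stationary. This proves a).

For b), choose $T_0$ with $|X(t)-P^*|<\varepsilon/2$ for all $t\ge T_0$, and apply Lemma 3.1. ∎

*Remark 3.1:* In the present notation, the Lyapunov function of [6] is the relative entropy plus twice the total probability of the labels with $u_{iq}(P^*)<0$. That function vanishes at $P^*$ because $P^*$ has already been shown to be stationary, and its added term needs a separate derivative estimate. The term $G(P^*)-G(X)$ used here vanishes at $P^*$ automatically, and its derivative is already known from (6). This is the source of the simplification.

The ingredients themselves are classical. Identity (2) appears in [6]. To our recollection, the idea of controlling the labels with $u_{iq}(P^*)\ne0$ by the growth of $G$ is present, at a stationary limit point, in the one-population arguments of [4], [7]. The passage from convergence to consistency is part of the "folk theorem" of evolutionary game theory [7].

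*Remark 3.2:* The theorem contains both conclusions reached in the proof in [1]. Limit cycles are excluded by a). An inconsistent stationary point is unstable, because it has a closed neighborhood containing no consistent point, and every solution with positive components must leave that neighborhood.

When the limit is a strictly consistent corner, the finite horizon in b) can be dropped.

*Corollary 3.1:* Suppose that $P^*\in K^*$ and that $u_{iq}(P^*)<0$ whenever $p^*_{iq}=0$. Then $\Pr\{P(k)\to P^*\}\to1$ as $a\to0$.

*Proof:* Let $m(P)$ be the total probability of the labels not used by $P^*$, and write $m_k=m(P(k))$. By (3), there are $c,\eta>0$ such that $E[m_{k+1}\mid P(k)]\le(1-ch)m_k$ whenever $m_k<\eta$.

Let $k_0=\lfloor T/h\rfloor$, and let $\tau$ be the first $k\ge k_0$ with $m_k\ge\eta$. The supermartingale inequality gives $\Pr\{\tau<\infty\}\le Em_{k_0}/\eta$. Also $E\sum_{k_0\le k<\tau}m_k<\infty$, so $P(k)\to P^*$ almost surely on $\{\tau=\infty\}$. By Lemma 3.1, $Em_{k_0}\to m(X(T))$ as $a\to0$. Now let $T\to\infty$. ∎

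The next example is not used in the proof. It shows that the qualifications in Theorem 3.1 are necessary.

*Example 3.1:* Take $N=M=2$ and $r_{12}(q,s)=r_{21}(s,q)=A_{qs}$, where

$$
A=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}.
$$

In the coordinates $y=p_{12}$, $z=p_{22}$, the ODE is

$$
\dot y=y(1-y)(z-\tfrac12),\qquad \dot z=yz(1-z).
$$

The point $(0,z)$ is consistent exactly when $z\le\frac12$.

a) *The condition $P(0)\in K-K^*$ of [1] does not ensure consistency.* The point $(0,\frac34)$ is stationary and inconsistent. The algorithm fails there too. When $y=0$, object 2 always receives the response $\frac14$. Thus $z(k)$ is a bounded martingale with steps of size at least $\frac a4\min(z,1-z)$. It converges to $0$ or $1$, and to $1$ with probability $z(0)$. So for every $a$, the algorithm converges to the inconsistent corner $(0,1)$ with probability $\frac34$.

b) *The limit $P^*$ can be ambiguous.* Start at $(\frac18,\frac14)$. Differentiation shows that $z(1-z)/(1-y)^2$ keeps its initial value $\frac{12}{49}$. By continuity, $z\le\frac37$ for all time. Hence $y\to0$ and $P^*=(0,\frac37)$.

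c) *The two limits cannot be exchanged.* From the start in b), we claim that

$$
\liminf_{a\to0}\Pr\{P(k)\to(0,1)\}\ge\tfrac37. \tag{9}
$$

First consider any state $(y,z)$. While object 1 selects label 1, $y$ shrinks by the factor $1-a/4$ at each step and $z$ moves as in a). The probability that object 1 ever selects label 2 is thus at most $4y/a$. So the probability of converging to $(0,1)$ from $(y,z)$ is at least $z-4y/a$.

Fix $T$, and put $\varepsilon=|X(T)-P^*|$, $k_0=\lfloor T/h\rfloor$ and $k_1=k_0+\lceil h^{-3/2}\rceil$. Let $\tau$ be the first $k\ge k_0$ at which either $k=k_1$ or the process lies outside $U=\{y<\frac12,\ z<\frac{13}{28}\}$. In $U$ the mean increment of $y$ is at most $-chy$, with $c=\frac1{56}$. Hence

$$
Ey(\tau)\le Ey(k_0),\qquad E[y(k);\,k\le\tau]\le(1-ch)^{k-k_0}Ey(k_0)\quad(k\ge k_0). \tag{10}
$$

The mean increment of $z$ lies in $[0,hy]$, so its expected total drift from $k_0$ to $\tau$ is at most $Ey(k_0)/c$. Its martingale part over this interval has variance $O(h^{1/2})$. With Lemma 3.1, these bounds give $E|P(\tau)-P^*|\le O(\varepsilon)+o(1)$ as $a\to0$, where the constant in $O(\varepsilon)$ does not depend on $T$.

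Since $P^*$ has positive distance from the complement of $U$, it follows that $\Pr\{\tau<k_1\}\le O(\varepsilon)+o(1)$. Therefore $E[z(k_1);\tau=k_1]\ge\frac37-O(\varepsilon)-o(1)$. By (10), $E[y(k_1);\tau=k_1]\le e^{-c/\sqrt h}=o(a)$. Applying the bound $z-4y/a$ at time $k_1$, and letting $a\to0$ and then $T\to\infty$, proves (9).

## IV. CONCLUSION

For symmetric compatibilities, the small-step limit of the automata algorithm converges from every initial assignment. Its limit is consistent with respect to all labels initially present. The proof differentiates one function built at an arbitrary limit point, and needs no prior information about stationary points. For a small fixed step size, the random process converges to the same point with high probability when that point is a strictly consistent corner. Without such a hypothesis, it can end at an inconsistent labeling with a probability that does not vanish with the step size.
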